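# Sharp convergence rates of inertial subgradient extragradient algorithms for bilevel linear optimal control problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the worst-case rate of the four bilevel subgradient extragradient algorithms of Tan, Li, and Cho when the lower level is a linear control problem with constant coefficients, $n$ states, $m$ box-constrained inputs, and a terminal cost that is convex quadratic or smooth and strongly convex. No controllability, uniqueness, or bang-bang assumption is made. The excess cost is shown to grow at least like the power $2\kappa$ of the $L^1$ distance to the optimal controls, where $\kappa$ is the largest product of at most $m$ positive integers with sum at most $n$. This number is of order $3^{n/3}$ when $m\ge n/3$, and it can be replaced by $2^{\lfloor n/2\rfloor}$ for strongly convex costs. For suitable power-law weights $\alpha_k$ and inertial tolerances $O(\alpha_k^2)$, the squared error is $O(\alpha_k^{1/(2\kappa-1)})$ whenever the upper-level operator has an essentially bounded value at the solution, as in minimum-energy selection. Examples show that the growth order and the rate are both optimal for $n\ge2$ (for $m\ge n\ge 2$ in the strongly convex case).

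**Keywords.** Bilevel variational inequality; Convergence rate; Error bound; Optimal control; Subgradient extragradient method.

## 1. INTRODUCTION

Let $C$ be a nonempty closed convex subset of a real Hilbert space $\mathcal H$, and let $M,F:\mathcal H\to\mathcal H$. We write $\mathrm{VI}(C,M)$ for the set of all $y^*\in C$ with $\langle My^*,z-y^*\rangle\ge0$ for every $z\in C$. The bilevel variational inequality problem uses $F$ to select one point of this set:

$$\text{find } x^*\in \mathrm{VI}(C,M)\ \text{ with }\ \langle Fx^*,y-x^*\rangle\ge0,\quad\forall y\in \mathrm{VI}(C,M).\tag{BVIP}$$

Tan, Li, and Cho [1] combined the subgradient extragradient method [2], the hybrid steepest descent method [3], and the step size rules of [4, 5] into four inertial algorithms for the (BVIP). They proved strong convergence, without a rate, and applied the algorithms to linear optimal control. We consider the time-invariant form of their control problem:

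$$\begin{aligned}&\text{minimize } g(p)=\Phi(X(T))\quad\text{subject to }\ \dot X=QX+Wp,\quad X(0)=X_0\in\mathbb R^n,\\ &p\in V=\{p\in L^2([0,T],\mathbb R^m): p_i^-\le p_i(t)\le p_i^+\text{ a.e.},\ i=1,\dots,m\}.\end{aligned}\tag{OCP}$$

Here $C=V$ and $M=\nabla g$. Both control problems tested in [1] have a unique optimal control, so the upper level has nothing to select. Selection matters only when some switching function vanishes identically, as happens whenever a minimizer of $\Phi$ is reachable. This suggests the following question.

*How slow can the four algorithms be on the (OCP), in terms of the numbers of states and inputs alone, when nothing is assumed about the optimal controls?*

The available results do not answer it. The gradient projection rates of Preininger and Vuong [6] and the stability estimates in [7, 8] treat bang-bang controls under growth conditions on the switching function or the cost. The Tikhonov estimates in [9] allow non-bang-bang controls, but require a source condition. Recent rates for hierarchical variational inequalities [10, 11, 12] concern residuals and gap functions, and their finer conclusions rest on an assumed sharpness or Attouch–Czarnecki condition.

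Our answer involves the number

$$\kappa(n,m)=\max\{d_1d_2\cdots d_r:\ 1\le r\le m,\ d_j\in\{1,2,\dots\},\ d_1+\dots+d_r\le n\}.$$

One has $\kappa(n,1)=n$ and $\kappa(n,m)\le3^{n/3}$, with equality when $3$ divides $n$ and $m\ge n/3$. For a class of terminal costs containing all convex quadratics, we prove an $L^1$ error bound of order $2\kappa(n,m)$ (Theorem 3.1). For strongly convex costs a parity argument gives the order $2\cdot2^{\lfloor n/2\rfloor}$. We derive a rate in norm for the four algorithms (Theorem 3.2). We then show that, for minimum-energy selection with power-law weights, the algorithms can be this slow from every starting point (Theorem 4.1). The worst-case iteration count at fixed accuracy can be doubly exponential in $n$ (Theorem 4.2).

The proof of the error bound uses facial reduction, which is due to Borwein and Wolkowicz [13] and was developed for integral constraints by Lewis [14]. The idea of multiplying Hölder exponents along a reduction is Sturm's [15]. Lewis [16] obtained a square-root estimate for the Markov moment problem, and our examples imitate the chains of powers known for polynomial systems [17]. The new point is that each reduction step uses up a $Q$-invariant part of the state space, whose dimension bounds the exponent lost in that step.

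Section 2 collects notation and two lemmas. Section 3 proves the error bound and the rate, Section 4 proves the lower bounds, and Section 5 concludes.

## 2. PRELIMINARIES

Throughout, $\mathcal H=L^2([0,T],\mathbb R^m)$ with norm $\|\cdot\|$, and $|\cdot|$ is the Euclidean norm. We put $\|p\|_1=\sum_i\int_0^T|p_i|\,dt$ and write $\operatorname{dist}_1$ for the corresponding distance. The letters $c$ and $K$ denote positive constants that may change from line to line. They may depend on the problem, the parameters, and the starting points, but not on the iteration index or on a variable control in $V$.

Let $W_i$ be the $i$th column of $W$. For $I\subset\{1,\dots,m\}$, define

$$A_Ip=\sum_{i\in I}\int_0^Te^{Q(T-t)}W_i\,p_i(t)\,dt,\qquad \mathcal R_I=\operatorname{span}\{Q^lW_i:\ i\in I,\ l\ge0\}.$$

We write $A$ for $A_{\{1,\dots,m\}}$, so that $X(T)=e^{QT}X_0+Ap$. Each $\mathcal R_I$ is $Q$-invariant. The function $t\mapsto\langle\psi,e^{Q(T-t)}W_i\rangle$ is analytic, and it vanishes identically if and only if $\psi\perp\mathcal R_{\{i\}}$.

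**Lemma 2.1** ([3]). *Let $F$ be $\zeta$-strongly monotone and $L_F$-Lipschitz continuous, and let $0<\gamma<2\zeta/L_F^2$. There is $\eta\in(0,1]$ such that $I-\alpha\gamma F$ is $(1-\alpha\eta)$-Lipschitz continuous for every $\alpha\in(0,1]$.*

The next estimate is standard in bang-bang control (cf. [7]).

**Lemma 2.2.** *Let $\sigma\not\equiv0$ be analytic on $\mathbb R$, and let $E$ be a compact set in which all zeros of $\sigma$ have order at most $d-1$, where $d\ge1$. For every $v_0>0$ there is $K$ such that*

$$\int_E|v|\,dt\le K\Big(\int_E|\sigma||v|\,dt\Big)^{1/d}\quad\text{whenever } |v|\le v_0\ \text{a.e.}$$

*Proof.* Put $J=\int_E|\sigma||v|\,dt$. If $\sigma$ has no zero in $E$, then $\int_E|v|\le KJ\le KJ^{1/d}$, because $J$ is bounded. Otherwise the zeros in $E$ form a finite set $Z$, and $|\sigma(t)|\ge c\operatorname{dist}(t,Z)^{d-1}$ on $E$. Splitting $E$ at distance $s>0$ from $Z$ gives $\int_E|v|\le Ks+Ks^{1-d}J$. Take $s=J^{1/d}$, or let $s\to0$ if $J=0$. □

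## 3. MAIN RESULTS

We use the following conditions.

- **(C1)** The matrices $Q$ and $W$ are constant, and $-\infty<p_i^-<p_i^+<\infty$ for all $i$.
- **(C2)** $\Phi(X)=\varphi(BX)+\langle b,X\rangle$, where $B$ is a matrix, $b\in\mathbb R^n$, and $\varphi$ is strongly convex with Lipschitz continuous gradient.
- **(C3)** $F:\mathcal H\to\mathcal H$ is $\zeta$-strongly monotone and $L_F$-Lipschitz continuous.
- **(C4)** $\{\alpha_k\}\subset(0,1)$ satisfies $\alpha_k=\bar\alpha(k+1)^{-a}$ for large $k$, where $\bar\alpha>0$ and $0<a\le1$. Moreover, $0<\epsilon_k=O(\alpha_k^2)$.

Condition (C2) covers all convex quadratic costs, including both costs in [1, Sect. 4.2], and all strongly convex costs with Lipschitz continuous gradient. The parameters used in [1] satisfy (C4).

Under (C1) and (C2), $g$ is convex and $M=\nabla g$ is Lipschitz continuous with some constant $L_M>0$. The set $S=\mathrm{VI}(V,M)$ of optimal controls is nonempty, closed, and convex. Under (C3), the (BVIP) has a unique solution $x^*$. Let $g^*$ be the optimal value, and put

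$$\kappa=\begin{cases}\min\{\kappa(n,m),\,2^{\lfloor n/2\rfloor}\},&\text{if $\Phi$ is strongly convex},\\ \kappa(n,m),&\text{otherwise}.\end{cases}\tag{3.1}$$

### 3.1. The error bound

**Lemma 3.1.** *Assume (C1). Let $L$ be a matrix with $n$ columns, let $\bar p\in V$, and put $S_L=\{p\in V:LA(p-\bar p)=0\}$. Then*

$$\operatorname{dist}_1(p,S_L)\le K\,|LA(p-\bar p)|^{1/\kappa(n,m)},\quad\forall p\in V.$$

*If $L$ is the identity, the same estimate holds with $2^{\lfloor n/2\rfloor}$ in place of $\kappa(n,m)$.*

*Proof.* **Step 1: a decreasing chain of sets of inputs.** Let $I_0=\{1,\dots,m\}$. Given $I_{j-1}$, consider the convex set

$$\mathcal Z_{j-1}=\{LA_{I_{j-1}}(p-\bar p):p\in V\},$$

which contains $0$. If $0$ is in its relative interior, put $r=j-1$ and stop. This happens in particular if $I_{j-1}=\emptyset$.

Otherwise there is a vector $\chi$ such that $\langle\chi,\cdot\rangle$ is nonnegative and not identically zero on $\mathcal Z_{j-1}$. Put

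$$\psi=L^{\mathsf T}\chi,\qquad\sigma_i(t)=\langle\psi,e^{Q(T-t)}W_i\rangle,\qquad I_j=\{i\in I_{j-1}:\sigma_i\equiv0\}.$$

Then $\sum_{i\in I_{j-1}}\int_0^T\sigma_i(p_i-\bar p_i)\,dt\ge0$ for all $p\in V$. Testing with controls that differ from $\bar p$ in one component, on one measurable set, we find

$$\sigma_i(p_i-\bar p_i)\ge0\ \text{ a.e.},\quad\forall p\in V,\ i\in I_{j-1}.\tag{3.2}$$

The vector $\psi$ is orthogonal to $\mathcal R_{I_j}$ but not to $\mathcal R_{I_{j-1}}$. Hence $I_j\ne I_{j-1}$ and

$$d_j:=\dim\mathcal R_{I_{j-1}}-\dim\mathcal R_{I_j}\ge1 .$$

The construction therefore stops with $r\le m$ and $d_1+\dots+d_r\le n$. It does not depend on the control $p$ that is to be estimated.

**Step 2: the loss in one step.** Fix $p\in V$, and put

$$v=p-\bar p,\qquad \Delta_j=|LAv|+\sum_{i\notin I_j}\|v_i\|_1 .$$

These numbers are bounded uniformly in $p$. Moreover, $\Delta_0=|LAv|$ and

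$$|LA_{I_j}v|\le K\Delta_j,\quad 0\le j\le r.\tag{3.3}$$

Fix $1\le j\le r$, let $\psi$ and $\sigma_i$ be as in the $j$th step, and put $J=I_{j-1}\setminus I_j$. By (3.2) and (3.3),

$$\sum_{i\in J}\int_0^T|\sigma_i||v_i|\,dt=\langle\chi,LA_{I_{j-1}}v\rangle\le K\Delta_{j-1}.\tag{3.4}$$

Let $\Pi$ be the characteristic polynomial of the map induced by $Q$ on the quotient $\mathcal R_{I_{j-1}}/\mathcal R_{I_j}$. It has degree $d_j$, and $\Pi(Q)W_i\in\mathcal R_{I_j}$ for $i\in J$. Since $\mathcal R_{I_j}$ is invariant and orthogonal to $\psi$,

$$\Pi(-d/dt)\,\sigma_i(t)=\langle\psi,e^{Q(T-t)}\Pi(Q)W_i\rangle=0 .$$

Thus $\sigma_i$ is a nonzero solution of a linear differential equation of order $d_j$, and its zeros have order at most $d_j-1$. Lemma 2.2 and (3.4) give

$$\Delta_j\le K\Delta_{j-1}^{1/d_j}.\tag{3.5}$$

**Step 3: odd dimensions.** Suppose that $L$ is the identity and that $d=d_j\ge3$ is odd. We claim that

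$$\Delta_j\le K\Delta_{j-1}^{1/(d-1)}.\tag{3.6}$$

Let $i\in J$. Since $d-1$ is even, near a zero of order exactly $d-1$ the function $\sigma_i$ has the sign of $\sigma_i^{(d-1)}$. So the finitely many such zeros in $[0,T]$ have a relatively open neighborhood $U_i$ on which $\sigma_i^{(d-1)}\operatorname{sign}\sigma_i\ge c$ a.e. We take $U_i=\emptyset$ if there are none. By (3.2),

$$\sigma_i^{(d-1)}v_i\ge c|v_i|\quad\text{a.e. on }U_i .$$

On the compact set $E_i=[0,T]\setminus U_i$ the zeros have order at most $d-2$. Lemma 2.2 and (3.4) yield

$$\int_{E_i}|v_i|\,dt\le K\Delta_{j-1}^{1/(d-1)}.$$

Now put $\psi'=(Q^{\mathsf T})^{d-1}\psi$. Then $\langle\psi',e^{Q(T-t)}W_i\rangle=\sigma_i^{(d-1)}(t)$, and this function vanishes identically for $i\in I_j$. Consequently,

$$c\sum_{i\in J}\int_{U_i}|v_i|\,dt\le\langle\psi',A_{I_{j-1}}v\rangle+K\sum_{i\in J}\int_{E_i}|v_i|\,dt .$$

Because $L$ is the identity, (3.3) bounds the first term on the right by $K\Delta_{j-1}$. This proves (3.6).

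**Step 4: correcting the remaining inputs.** Since $0$ lies in the relative interior of $\mathcal Z_r$, this set contains a closed ball of some radius $\varrho>0$ about $0$ in its linear span. Put $e=LA_{I_r}v\in\mathcal Z_r$. If $e\neq0$, choose $q\in V$ with $LA_{I_r}(q-\bar p)=-\varrho e/|e|$. If $e=0$, take $q=\bar p$. With $\vartheta=|e|/(\varrho+|e|)$, define

$$\tilde p_i=(1-\vartheta)p_i+\vartheta q_i\quad(i\in I_r),\qquad \tilde p_i=\bar p_i\quad(i\notin I_r).$$

Then $\tilde p\in V$ and $LA(\tilde p-\bar p)=0$, so $\tilde p\in S_L$. By (3.3) and (3.5),

$$\operatorname{dist}_1(p,S_L)\le\|p-\tilde p\|_1\le\Delta_r+K|e|\le K\Delta_r\le K\Delta_0^{1/(d_1\cdots d_r)},$$

where an empty product is $1$. Since $d_1\cdots d_r\le\kappa(n,m)$ and $\Delta_0$ is bounded, the first assertion follows.

If $L$ is the identity, (3.6) lets us replace each $d_j$ by $\max\{1,2\lfloor d_j/2\rfloor\}\le2^{\lfloor d_j/2\rfloor}$. The product of these numbers is at most $2^{\lfloor n/2\rfloor}$. □

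**Theorem 3.1.** *Assume (C1) and (C2), and let $\kappa$ be given by (3.1). Then*

$$g(p)-g^*\ge c\operatorname{dist}_1(p,S)^{2\kappa},\quad\forall p\in V.\tag{3.7}$$

*Proof.* Fix $\bar p\in S$ with terminal state $\bar X$. For $p\in V$, put $v=p-\bar p$ and $G=g(p)-g^*$. Optimality of $\bar p$ and strong convexity of $\varphi$ give

$$\langle M\bar p,v\rangle\ge0,\qquad G\ge\langle M\bar p,v\rangle+c|BAv|^2 .$$

Since $G$ is bounded on $V$, both $|BAv|$ and $\langle M\bar p,v\rangle$ are at most $K\sqrt G$. The identity

$$\langle M\bar p,v\rangle=\langle\nabla\varphi(B\bar X),BAv\rangle+\langle b,Av\rangle$$

then gives $|\langle b,Av\rangle|\le K\sqrt G$.

Let $L$ be the matrix $B$ with the row $b^{\mathsf T}$ appended. We have shown that $|LAv|\le K\sqrt G$, so $S\subset S_L$. Since $g(p)$ depends only on $LAp$, we get $S=S_L$, and Lemma 3.1 applies. If $\Phi$ is strongly convex, we take $\varphi=\Phi$, $b=0$, and $L=B$ equal to the identity, and use both assertions of the lemma. □

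### 3.2. The convergence rate

The four algorithms of [1] can be written as one scheme.

> **Algorithm 3.1** ([1, Algorithms 3.1–3.4]).
>
> **Initialization.** Choose $\theta>0$, $\mu\in(0,1)$, $\gamma\in(0,2\zeta/L_F^2)$, and $x_0,x_1\in\mathcal H$. Choose one of the two types:
>
> - Type I: $(s_k,\tau_k)=(\lambda_k,\beta\lambda_k)$ with $0<\beta<2/(1+\mu)$.
> - Type II: $(s_k,\tau_k)=(\beta\lambda_k,\lambda_k)$ with $1/(2-\mu)<\beta<1/\mu$.
>
> **Step 1.** $u_k=x_k+\theta_k(x_k-x_{k-1})$, where $\theta_k=\min\{\theta,\epsilon_k/\|x_k-x_{k-1}\|\}$ and $\epsilon_k/0=\infty$.
>
> **Step 2.** $y_k=P_V(u_k-s_kMu_k)$.
>
> **Step 3.** $z_k=P_{T_k}(u_k-\tau_kMy_k)$, where $T_k=\{x:\langle u_k-s_kMu_k-y_k,x-y_k\rangle\le0\}$.
>
> **Step 4.** $x_{k+1}=z_k-\gamma\alpha_kFz_k$.
>
> **Step sizes.** Put $D_k=\langle Mu_k-My_k,z_k-y_k\rangle$ and $E_k=\|u_k-y_k\|^2+\|z_k-y_k\|^2$. Use one of two rules:
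>
> - (S) Take $\lambda_1>0$ and a summable sequence $\xi_k\ge0$. Set $\lambda_{k+1}=\min\{\mu E_k/(2D_k),\lambda_k+\xi_k\}$ if $D_k>0$, and $\lambda_{k+1}=\lambda_k+\xi_k$ otherwise.
> - (A) Take $\bar\lambda>0$ and $\ell\in(0,1)$. Let $\lambda_k$ be the largest of $\bar\lambda,\bar\lambda\ell,\bar\lambda\ell^2,\dots$ for which the resulting $y_k$ and $z_k$ satisfy $2\lambda_kD_k\le\mu E_k$.

**Remark 3.1.** We omit the stopping test of [1], which detects a point of $S$ that need not be $x^*$. The iteration is studied in $\mathcal H$, without time discretization.

The next lemma is [1, Lemmas 3.2 and 3.4–3.6] with one more term retained.

**Lemma 3.2.** *Assume (C1)–(C3). There are $0<\tau_-\le\tau_+$, $\beta^*>0$, and $k_0$ such that $\tau_k\in[\tau_-,\tau_+]$ for all $k$, and*

$$\|z_k-w\|^2\le\|u_k-w\|^2-\beta^*E_k-2\tau_k\big(g(y_k)-g(w)\big),\quad\forall w\in V,\ k\ge k_0.\tag{3.8}$$

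*One can take $k_0=1$ under rule (A), and also under rule (S) if $\lambda_1+\sum_k\xi_k\le\mu/L_M$.*

*Proof.* Note that $2D_k\le L_ME_k$. Under rule (A), this gives $\min\{\bar\lambda,\ell\mu/L_M\}\le\lambda_k\le\bar\lambda$. Under rule (S), it gives $\min\{\lambda_1,\mu/L_M\}\le\lambda_k\le\lambda_1+\sum_j\xi_j$, and $\lambda_k$ converges because $\lambda_k-\sum_{j<k}\xi_j$ is nonincreasing.

In both cases $2\lambda_kD_k\le\mu_kE_k$ with $\mu_k\to\mu$. Indeed, take $\mu_k=\mu\lambda_k/\lambda_{k+1}$ under rule (S). In the two special cases of the statement, take $\mu_k=\mu$.

Since $w\in V\subset T_k$, the projection inequality yields

$$\|z_k-w\|^2\le\|u_k-w\|^2-\|u_k-z_k\|^2-2\tau_k\langle My_k,z_k-y_k\rangle-2\tau_k\langle My_k,y_k-w\rangle .$$

Put $\omega=\tau_k/s_k$. From $z_k\in T_k$ we obtain

$$\tau_k\langle My_k,z_k-y_k\rangle\ge\omega\langle u_k-y_k,z_k-y_k\rangle-\tau_kD_k .$$

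The two middle terms in the preceding estimate therefore sum to at most

$$-E_k+2(1-\omega)\langle u_k-y_k,z_k-y_k\rangle+2\tau_kD_k\le-\Big(1-|1-\omega|-\mu_k\frac{\tau_k}{\lambda_k}\Big)E_k .$$

The last bracket tends to $1-|1-\beta|-\beta\mu>0$ for Type I, and to $1-|1-1/\beta|-\mu>0$ for Type II. It equals its limit when $\mu_k=\mu$. Finally, $\langle My_k,y_k-w\rangle\ge g(y_k)-g(w)$ by convexity. □

**Lemma 3.3.** *Assume (C1)–(C4). Then $\{x_k\}$ is bounded, and for all $w\in V$ and $k\ge k_0$,*

$$\begin{aligned}\|x_{k+1}-w\|^2\le{}&\|x_k-w\|^2-c\|x_k-y_k\|^2-2\tau_k\big(g(y_k)-g(w)\big)\\&-2\gamma\alpha_k\langle Fy_k,y_k-w\rangle+K\alpha_k^2 .\end{aligned}\tag{3.9}$$

*Proof.* We have $\|u_k-x_k\|\le\epsilon_k\le K\alpha_k^2$. Lemma 2.1 and (3.8) with $w=x^*$ give

$$\|x_{k+1}-x^*\|\le(1-\eta\alpha_k)\|x_k-x^*\|+K\alpha_k,\quad k\ge k_0 .$$

Hence $\{x_k\}$, $\{u_k\}$, and $\{z_k\}$ are bounded. Expanding Step 4 and using the Lipschitz continuity of $F$, we get

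$$\|x_{k+1}-w\|^2\le\|z_k-w\|^2-2\gamma\alpha_k\langle Fy_k,y_k-w\rangle+K\alpha_k\|z_k-y_k\|+K\alpha_k^2 .$$

Insert (3.8), and use the three estimates

$$\begin{gathered}\|u_k-w\|^2\le\|x_k-w\|^2+K\epsilon_k,\qquad \|x_k-y_k\|^2\le2\|u_k-y_k\|^2+2\epsilon_k^2,\\ K\alpha_k\|z_k-y_k\|\le\beta^*\|z_k-y_k\|^2+K^2\alpha_k^2/(4\beta^*).\end{gathered}$$

This gives (3.9). □

**Theorem 3.2.** *Assume (C1)–(C4), and let $\kappa$ be given by (3.1). Put $\rho=1/(2\kappa-1)$ if $Fx^*\in L^\infty$, and $\rho=1/(4\kappa-1)$ otherwise. If $a=1$, assume also that $2\gamma\zeta\bar\alpha>\rho$. Then, for either type, either step size rule, and any starting points,*

$$\|x_k-x^*\|^2=O(\alpha_k^{\rho}).$$

*Proof.* Put $\nu=1$ if $Fx^*\in L^\infty$, and $\nu=1/2$ otherwise, so that $\rho=\nu/(2\kappa-\nu)\le1$. Since $V$ is bounded in $L^\infty$,

$$|\langle Fx^*,y-p\rangle|\le K\|y-p\|_1^{\nu},\quad\forall y,p\in V.$$

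Also $\langle Fx^*,p-x^*\rangle\ge0$ for $p\in S$. Writing $e_k=\|x_k-x^*\|^2$ and $\delta_k=\operatorname{dist}_1(y_k,S)$, we obtain

$$\langle Fy_k,y_k-x^*\rangle\ge\zeta\|y_k-x^*\|^2-K\delta_k^\nu\ge\zeta e_k-K\|x_k-y_k\|-K\delta_k^\nu .$$

Insert this and (3.7) into (3.9) with $w=x^*$. Young's inequality gives

$$\begin{aligned}e_{k+1}&\le(1-2\gamma\zeta\alpha_k)e_k+\big(K\alpha_k\delta_k^\nu-c\,\delta_k^{2\kappa}\big)+K\alpha_k^2\\&\le(1-2\gamma\zeta\alpha_k)e_k+K_1\alpha_k^{1+\rho}\end{aligned}$$

for some constant $K_1$. By the assumptions on $\alpha_k$, there is $c_1<2\gamma\zeta$ such that, for large $k$,

$$(\alpha_{k+1}/\alpha_k)^\rho\ge1-\frac{a\rho}{k+1}\ge1-c_1\alpha_k\quad\text{and}\quad 2\gamma\zeta\alpha_k\le1 .$$

For such $k$, the bound $e_k\le K_2\alpha_k^\rho$ passes to $k+1$ whenever $K_2(2\gamma\zeta-c_1)\ge K_1$. Choosing $K_2$ large enough to start the induction finishes the proof. □

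**Remark 3.2.** We note three consequences.

- For minimum-energy selection, $F$ is a multiple of the identity, so $Fx^*\in L^\infty$ automatically. For the rocket car dynamics of [1], the squared error is then $O(\alpha_k^{1/3})$ under the parameter conditions of Theorem 3.2, for every initial state, target, and horizon.
- Since $\|p-q\|^2\le K\|p-q\|_1$ on $V$, Theorem 3.1 gives growth of order $4\kappa$ in $\mathcal H$. Hence the sharpness condition discussed in [12, Sect. 1.3] holds, with exponent $4\kappa$, for every problem satisfying (C1) and (C2).
- Let $p_t$ minimize $g+\frac t2\|\cdot\|^2$ over $V$, and let $x^*$ be the optimal control of minimum energy. Then
$$g(p_t)-g^*+\tfrac t2\|p_t-x^*\|^2\le t\langle x^*,x^*-p_t\rangle\le Kt\operatorname{dist}_1(p_t,S).$$
Thus (3.7) gives the Tikhonov estimate $\|p_t-x^*\|^2=O(t^{1/(2\kappa-1)})$ with no source condition.

## 4. EXAMPLES AND APPLICATIONS

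### 4.1. Theoretical examples

In both examples all control bounds are $[-1,1]$ and $X_0=0$. We specify a control $x^*$, denote its terminal state by $\bar X$, and put $v=x^*-p$.

**Example 4.1** (convex quadratic cost). Let $d_1,\dots,d_r$ be positive integers with $d_r\ge2$, and put $\kappa=d_1\cdots d_r$. Take $T=1$, $x^*\equiv(1,\dots,1)$, and $r$ independent chains of integrators:

$$\dot X_{j,i}=X_{j,i+1}\quad(1\le i<d_j),\qquad\dot X_{j,d_j}=p_j,\qquad j=1,\dots,r.$$

Then $v_j\ge0$ for $p\in V$, and

$$f_j:=\bar X_{j,1}-X_{j,1}(1)=\int_0^1\frac{(1-t)^{d_j-1}}{(d_j-1)!}\,v_j\,dt,\qquad h_j:=\bar X_{j,d_j}-X_{j,d_j}(1)=\int_0^1v_j\,dt .$$

With $h_0=0$, the cost is

$$g(p)=\frac12\sum_{j=1}^r(f_j-h_{j-1})^2,$$

a convex quadratic function of the terminal state.

**Example 4.2** (strongly convex cost). Let $r\ge1$ and $\kappa=2^r$. Take $T=2$ and $2r$ inputs $p_j',p_j''$. With $p_0'=0$, let

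$$\dot X_{j,1}=X_{j,2}+p_{j-1}',\qquad\dot X_{j,2}=p_j'+p_j'',\qquad j=1,\dots,r.$$

Every component of $x^*$ is $\operatorname{sign}(1-t)$, and $g(p)=\frac12|X(2)-\bar X|^2$. For $p\in V$, put $h_0=0$ and

$$f_j=\int_0^2(1-t)(v_j'+v_j'')\,dt=\int_0^2|1-t|\,(|v_j'|+|v_j''|)\,dt,\qquad h_j=\int_0^2v_j'\,dt .$$

Integrating the dynamics gives

$$\begin{aligned}\bar X_{j,2}-X_{j,2}(2)&=\int_0^2(v_j'+v_j'')\,dt,\\ \bar X_{j,1}-X_{j,1}(2)&=\bar X_{j,2}-X_{j,2}(2)+f_j+h_{j-1}.\end{aligned}\tag{4.1}$$

**Lemma 4.1.** *Put $d=d_r$ in Example 4.1 and $d=2$ in Example 4.2. In both examples $g^*=0$, $S=\{x^*\}$, and the following hold.*

*(i) For all $p\in V$,*

$$\sum_i\int_0^T|1-t|^{d-1}|v_i|\,dt\le Kg(p)^{d/(2\kappa)},\qquad\|v\|_1\le Kg(p)^{1/(2\kappa)}.$$

*(ii) For each $\delta\in(0,1]$ there is $w_\delta\in V$ with $g(w_\delta)\le\delta^{2\kappa}$ and*

$$\delta\le\|w_\delta-x^*\|_1=\|w_\delta-x^*\|^2=\|x^*\|^2-\|w_\delta\|^2\le2r\delta .$$

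*Proof.* In Example 4.2 write $d_j=2$ for all $j$. In both examples

$$f_j\le|h_{j-1}|+2\sqrt{g(p)},\qquad |h_j|\le Kf_j^{1/d_j}.$$

The first inequality follows from the definition of $g$ and (4.1), and the second from Lemma 2.2. Since $g$ is bounded on $V$, induction gives

$$f_j\le Kg(p)^{1/(2d_1\cdots d_{j-1})},\qquad|h_j|\le Kg(p)^{1/(2d_1\cdots d_j)}.$$

In particular, $f_1,\dots,f_r$ and $|h_1|,\dots,|h_{r-1}|$ are at most $Kg(p)^{d/(2\kappa)}$. This proves the first estimate in (i). The second follows from it by Lemma 2.2, and shows that $S=\{x^*\}$.

For (ii) in Example 4.1, put $\delta_r=\delta$ and $\delta_{j-1}=\delta_j^{d_j}/d_j!$. Let $v_j$ be the indicator of $(1-\delta_j,1)$, and set $w_\delta=x^*-v$. Then $f_j=\delta_{j-1}$ and $h_j=\delta_j$, so

$$g(w_\delta)=\tfrac12\delta_0^2\le\delta^{2\kappa}.$$

In Example 4.2, put $\delta_r=\delta$ and $\delta_{j-1}=\delta_j^2$. Let $-v_j'$ and $v_j''$ be the indicators of $(1,1+\delta_j)$ and $(1-\delta_j,1)$, respectively, and set $w_\delta=x^*-v$. Then $\int(v_j'+v_j'')\,dt=0$, $f_j=\delta_{j-1}$, and $h_j=-\delta_j$. By (4.1), $g(w_\delta)=\frac12\delta_0^2=\frac12\delta^{2\kappa}$.

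In both cases $w_\delta$ arises from $x^*$ by replacing the values $\pm1$ with $0$ on intervals of total length between $\delta$ and $2r\delta$. This gives the remaining assertions. □

**Theorem 4.1.** *Let $n\ge2$ and $m\ge1$. There is a problem (OCP) with at most $n$ states, at most $m$ inputs, and a convex quadratic cost for which the following hold with $\kappa=\kappa(n,m)$.*

*(i) Inequality (3.7) fails for every exponent smaller than $2\kappa$.*

*(ii) Let $F$ be the identity and assume (C4). For either type, either step size rule, and any starting points,*

$$\limsup_{k\to\infty}\ \alpha_k^{-1/(2\kappa-1)}\|x_k-x^*\|^2>0 .$$

*If $m\ge2\lfloor n/2\rfloor$, there is such a problem with cost $\Phi(X)=\frac12|X-\bar X|^2$ for which (i) and (ii) hold with $\kappa=2^{\lfloor n/2\rfloor}$.*

*Proof.* Use Example 4.1 with a tuple attaining $\kappa(n,m)$, ordered so that $d_r\ge2$. For the last assertion use Example 4.2 with $r=\lfloor n/2\rfloor$. Part (i) follows from Lemma 4.1(ii).

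For (ii), put $\rho=1/(2\kappa-1)\le1/3$, and suppose that $\|x_k-x^*\|^2=o(\alpha_k^\rho)$. For large $N$, set

$$\Delta=\alpha_N^\rho,\qquad l=\lceil1/\alpha_N\rceil .$$

Below, $\sum$ runs over $N\le k<N+l$, and $o(\cdot)$ refers to $N\to\infty$. Since $a\le1$, we have $l\le KN$, so $c\alpha_N\le\alpha_k\le\alpha_N$ on this range. Hence

$$c\le\sum\alpha_k\le2,\qquad\sum\alpha_k^2=o(\Delta),\qquad\Delta^{2\kappa}=\alpha_N\Delta .$$

Moreover, $\|x_k-x^*\|^2=o(\Delta)$ uniformly for $N\le k\le N+l$.

**Step 1: the cost is small on average.** The components of $y_k$ lie in $[-1,1]$. Lemma 4.1(i) and Young's inequality therefore give

$$-2\gamma\alpha_k\langle y_k,y_k-x^*\rangle\le2\gamma\alpha_k\|y_k-x^*\|_1\le\tau_-g(y_k)+K\alpha_k^{1+\rho}.$$

Summing (3.9) with $w=x^*$, we get $\sum\big(\|x_k-y_k\|^2+g(y_k)\big)\le K\Delta$. It follows that

$$\frac1l\sum g(y_k)\le K\Delta^{2\kappa},\qquad\frac1l\sum\|y_k-x^*\|^2=o(\Delta).\tag{4.2}$$

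**Step 2: the $L^1$ error is small on average.** Fix $R\ge1$. Use the Cauchy–Schwarz inequality on $\{|1-t|\le R\Delta\}$ and Lemma 4.1(i) on its complement:

$$\|y_k-x^*\|_1\le K\sqrt{R\Delta}\,\|y_k-x^*\|+K(R\Delta)^{1-d}g(y_k)^{d/(2\kappa)}.$$

By (4.2) and Jensen's inequality, the average of the right side is at most $\sqrt R\,o(\Delta)+KR^{1-d}\Delta$. Since $d\ge2$ and $R$ is arbitrary,

$$\sum\alpha_k\|y_k-x^*\|_1\le\frac2l\sum\|y_k-x^*\|_1=o(\Delta).\tag{4.3}$$

**Step 3: comparison with a control of smaller energy.** Fix $\vartheta\in(0,1)$, and let $w=w_\delta$ with $\delta=\vartheta\Delta$. By Lemma 4.1(ii),

$$2\langle y_k,y_k-w\rangle\ge\|y_k\|^2-\|w\|^2\ge\vartheta\Delta-2\|y_k-x^*\|_1,$$

and $g(y_k)-g(w)\ge-\vartheta^{2\kappa}\alpha_N\Delta$. Summing (3.9) with this $w$ and using (4.3), we obtain

$$\gamma\vartheta\Delta\sum\alpha_k\le\|x_N-w\|^2-\|x_{N+l}-w\|^2+4\tau_+\vartheta^{2\kappa}\Delta+o(\Delta).$$

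Because $\|x^*-w\|^2\le2r\Delta$, both squared distances on the right equal $\|x^*-w\|^2+o(\Delta)$. Dividing by $\Delta$ and letting $N\to\infty$ gives

$$c\,\vartheta\le4\tau_+\vartheta^{2\kappa},$$

with $c$ independent of $\vartheta$. This is false for small $\vartheta$. □

### 4.2. Application to a system of triple integrators

The last result is non-asymptotic, and it holds for every sequence of weights.

**Theorem 4.2.** *Consider Example 4.1 with $d_1=\dots=d_r=3$, which has $3r$ states and $r$ inputs. Let $q\equiv(1,\dots,1,0)$, $Fp=p-q$, and $x_0=x_1=q$, so that $\|x_1-x^*\|=1$. Let $\{\alpha_k\}\subset(0,1)$ be arbitrary, $\gamma\le1$, and $\sum_k\epsilon_k\le1/20$. Use rule (A), or rule (S) with $\lambda_1+\sum_k\xi_k\le\mu/2$. If $\tau_k\le\tau_+$ for all $k$, then*

$$\|x_k-x^*\|>\frac12\qquad\text{for all }\ 1\le k\le6^{\,3^r-3}/\tau_+ .$$

*Proof.* The linear map $v\mapsto(f_j-h_{j-1})_{j=1}^r$ has norm at most $1+1/\sqrt{20}$, so we may take $L_M=2$. Hence (3.8) holds for all $k\ge1$.

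Let $w$ be the control $w_\delta$ constructed in Lemma 4.1 with $\delta=1$. Then $\delta_r=1$ and $\delta_{j-1}=\delta_j^3/6$, so

$$\|w-x^*\|\ge1,\qquad\|q-w\|^2=\sum_{j=1}^{r-1}\delta_j<0.17,\qquad2g(w)=\delta_0^2=6^{1-3^r}.$$

By (3.8),

$$\|z_k-w\|^2\le(\|x_k-w\|+\epsilon_k)^2+\tau_+6^{1-3^r}.$$

The point $x_{k+1}$ is a convex combination of $z_k$ and $q$. Induction therefore gives

$$\|x_k-w\|\le\big(0.17+k\tau_+6^{1-3^r}\big)^{1/2}+\sum_{j<k}\epsilon_j .$$

In the stated range of $k$, the right side is at most $(0.17+1/36)^{1/2}+1/20<1/2$. The triangle inequality completes the proof. □

**Remark 4.1.** Take $r=4$, that is, twelve states and four inputs. The parameters used with the two Armijo algorithms in [1, Sect. 4.2] satisfy the assumptions of Theorem 4.2 with $\tau_+\le3$. Since $6^{78}>4\cdot10^{60}$, these algorithms need more than $10^{60}$ iterations in $\mathcal H$ to halve the initial error on this problem.

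## 5. CONCLUSIONS

For time-invariant linear control problems with box constraints and a terminal cost satisfying (C2), we obtained an error bound and a convergence rate for the algorithms of [1] without any assumption on the optimal controls. The worst-case exponents are governed by $\kappa(n,m)$ for convex quadratic costs and, when there are enough inputs, by $2^{\lfloor n/2\rfloor}$ for strongly convex costs. Only the exponents are uniform, since the constants depend on the data. We have not determined the exact exponent for strongly convex costs when $m<2\lfloor n/2\rfloor$, and Theorem 4.1 gives the lower bound along a subsequence only.
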